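# Minimax Regret of Conversational Dueling Bandits in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational dueling bandit learns a user's preferences from comparisons of items, which incur regret, and from a limited number of comparisons of key-terms, which do not. Existing regret bounds do not say how much these conversations are worth. We determine the minimax regret for every key-term set, every conversation rate $b\in[0,1]$ and every number $N$ of arms. For arm sets fixed in advance and a horizon $T$ at least polynomial in the dimension $d$, it is
$$
\Theta\bigg(\sqrt T\,\Big(\sum_{i\le k}\sqrt{L_i}+\sqrt{k\sum_{i>k}L_i}\,\Big)\bigg),\qquad
L_i=1+\log\Big(1+\frac{T}{d(1+bT\lambda_i)}\Big).
$$
Here $k=\min\{d,\lfloor\log_2N\rfloor\}$, and $\lambda_1\le\dots\le\lambda_d$ are the eigenvalues of the best design over key-term pairs. The constants depend only on the link function, and no logarithmic factor is hidden. The upper bound is attained by an efficient algorithm, SupConDuel, which rests on a weighted elliptical potential. We also determine the minimax regret for adaptively chosen arm sets of unrestricted size.

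## 1 Introduction

A recommender that meets a new user has to learn from its own recommendations. Conversational bandits [22] shorten this process by letting it occasionally ask about *key-terms*, such as genres or topics. Yang et al. [21] studied the case in which all feedback is pairwise and follows a generalized linear model. With $bt$ conversations in the first $t$ rounds, their main theorem bounds the regret of their algorithm ConDuel by a burn-in term plus
$$
O\Big(\frac1\kappa\sqrt{\frac{dT\log T}{b\lambda}}\Big)=O\Big(\frac d\kappa\sqrt{T\log T\cdot\frac1{bd\lambda}}\Big).\tag{1}
$$
Here $\kappa$ is the smallest slope of the link, and $\lambda\le4/d$ is the smallest eigenvalue of the second-moment matrix of the queried key-term differences.

We read (1) as applying to any query distribution with $\lambda>0$. This is needed because [21] draws both key-terms from a set of $d$ vectors, whose differences span at most $d-1$ dimensions.

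The bound leaves the value of conversations unclear. It diverges when conversations are rare or the key-terms miss a single direction. Yet regret $\tilde O(d\sqrt T)$ is possible with no conversations, and $\tilde O(\sqrt{dT})$ for small arm sets fixed in advance [18]. As we show, for a fixed link the entire worst-case benefit of conversations lies in the logarithmic factors. Measuring it requires bounds that match up to constants.

We prove such bounds. Our contributions are as follows.

- **An upper bound for every key-term set (Theorem 1).** In the situation of (1), with arm sets fixed in advance, the leading term becomes
$$
O\Big(\chi\sqrt{dT\,\min\{d,\log N\}\,\log\Big(2+\frac1{bd\lambda}\Big)}\Big).\tag{2}
$$
The factor $\sqrt{\log T}$ disappears, and the dependence on $1/(bd\lambda)$ drops from polynomial to logarithmic. One factor $\sqrt d$ becomes $\sqrt{\log N}$ when the latter is smaller. The factor $1/\kappa$ becomes $\chi\le1/\kappa$, which involves $\kappa$ only inside a logarithm.
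- **A matching lower bound (Theorem 2).** It holds for each key-term set separately, and for learners that choose their questions adaptively.
- **Adaptive arm sets (Theorem 3).** The rate for $N\ge2^d$ remains achievable when the arm sets react to the learner.

## 2 Related Work

**Conversational Bandits.** The model is due to Zhang et al. [22], and Wang et al. [20] brought barycentric spanners to it. For linear rewards, Liu et al. [15] give $O(\sqrt{dT\log T})$ bounds under assumptions on the key-terms, with lower bounds that do not depend on the conversation rate. Zou, Zeng and Zuo [23] combine absolute and pairwise feedback. They improve the dependence of [21] on $\kappa$ and allow key-terms that span a subspace. Their bounds have order $d\sqrt T$ up to logarithmic and link-dependent factors.

Chandak et al. [7] study the related problem of a linear bandit with a fixed action set and offline data. They show that union bounds are loose under uneven coverage, and match upper and lower bounds up to logarithms in particular coverage regimes. Our weighted width addresses the same looseness for changing arm sets.

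**Contextual Dueling Bandits.** Saha [18] introduced the maximum-informative-pair rule and proved bounds $\tilde O(\sqrt{dT})$ and $\Omega(\sqrt{dT})$ for finite arm sets; see also [4]. Li, Zhao and Gu [13] obtain $\tilde O(d\sqrt T)$ by posterior sampling. Di, He and Gu [9] remove $\kappa$ from the leading term for the sigmoid link. At $b=0$, our results give the exact order $\sqrt{dT\min\{d,\log N\}\log T}$.

**Linear Contextual Bandits.** The work closest to ours in technique is that of Li, Wang and Zhou [14]. For reward feedback without conversations, they prove $\Omega(\sqrt{dT\log N\log T})$ and match it up to iterated logarithms. We borrow their level-dependent confidence and their staged lower-bound construction. Splitting data into independent levels goes back to [2, 8]. Jin [12] shows that adaptivity makes small arm sets polynomially harder under reward feedback, which is why we treat the two adversaries separately.

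## 3 Problem Formulation

Let $d,T,N\ge2$. We identify arms and key-terms with their feature vectors. These vectors and the unknown preference vector $\theta_*$ lie in the unit ball of $\mathbb R^d$. The key-term set $\mathcal K$ is finite, nonempty, fixed and known, and $\mathcal Z=\mathcal K-\mathcal K$. We make no spanning assumption.

In round $t$ the learner sees a set $\mathcal A_t$ of at most $N$ arms. Except in Section 5, these sets are *oblivious*: they are arbitrary, but fixed before play. Throughout, $C$ and $c$ denote positive absolute constants, and $\|z\|_V^2=z^\top Vz$.

**Generalized Linear Dueling Feedback.** A comparison of two vectors with difference $z$ returns an independent Bernoulli outcome with mean $\mu(z^\top\theta_*)$. In round $t$ the learner compares arms $x_t,x_t'\in\mathcal A_t$, possibly equal. We write $z_t=x_t-x_t'$, and $o_t$ for the outcome. The link satisfies the conditions of [21].

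**Assumption 1.** The known link $\mu:\mathbb R\to[0,1]$ has $\mu(0)=1/2$. On $[-2,2]$ it is twice differentiable, with $\mu'\ge\kappa>0$ and $|\mu''|\le M$, where $M\ge1$.

Put
$$
\nu=\mu'(0),\qquad\sigma=\max\{1,1/\nu\},\qquad\Lambda=1+\log\frac1{\kappa\sigma},\qquad\chi=\sigma\sqrt\Lambda .
$$
Since $\kappa\le\min\{\nu,1/4\}$, we have $1\le\sigma\le\chi\le1/\kappa$.

**Conversations on Key-Terms.** Before each duel the learner may compare pairs of key-terms. At most $\lfloor bt\rfloor$ such conversations are allowed in the first $t$ rounds, where $b\in[0,1]$.

**Cumulative Regret.** The regret is
$$
R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta_*-\tfrac12(x_t+x_t')^\top\theta_*\Big).
$$

**Complexity of a Key-Term Set.** Let $k=\min\{d,\lfloor\log_2N\rfloor\}$. For a matrix $G\succeq I$ with eigenvalues $g_1\le\dots\le g_d$, define
$$
L_i(G)=1+\log\Big(1+\frac T{dg_i}\Big),\qquad
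\Psi_k(G)=\sum_{i\le k}\sqrt{L_i(G)}+\sqrt{k\sum_{i>k}L_i(G)} .
$$
The second expression has the form of Holmstedt's interpolation between $\ell_1$ and $\ell_2$ [11]. Since $L_i(G)\ge1$, and by Cauchy–Schwarz,
$$
\sqrt{kd}\le\Psi_k(G)\le\sqrt{2k\textstyle\sum_iL_i(G)}.\tag{3}
$$
Our complexity measure is
$$
\Psi_k^*=\min_\pi\Psi_k\big(I+bT\,\mathbb E_{z\sim\pi}[zz^\top]\big),
$$
where $\pi$ ranges over distributions on $\mathcal Z$.

## 4 Algorithm and Regret Analysis

Section 4.1 presents the algorithm and four lemmas about it. Sections 4.2 and 4.3 state the upper and lower bounds. Proofs are in Appendices A and B.

### 4.1 SupConDuel Algorithm

The algorithm has two modules.

- The **key-term selection module** cycles through $2d$ pairs chosen in advance.
- The **arm selection module** first screens the arms, so that the survivors have nearly equal utilities and the link is nearly linear on their differences. It then eliminates arms through levels of increasing accuracy. Each level has its own duels and its own conversations.

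#### 4.1.1 Key-term Selection Module

For a list $q_1,\dots,q_{2d}\in\mathcal Z$, with repetitions allowed, let
$$
Q=\sum_jq_jq_j^\top,\qquad H=I+\frac{bT}{2d}Q .
$$
Start from any list. As long as replacing one entry by an element of $\mathcal Z$ more than doubles $\det H$, make such a replacement. This is the local search used for barycentric and volumetric spanners [3, 5].

**Lemma 1.** *The search stops after at most $d\log_2(1+4T)$ replacements. Its output satisfies $\Psi_k^*\le\Psi_k(H)\le4\Psi_k^*$ and*
$$
bT\,\|z\|_{H^{-1}}^2\le6d\quad\text{for all }z\in\mathcal Z.\tag{4}
$$

From now on we use orthonormal coordinates in which $Q$ is diagonal and $H=\operatorname{diag}(h_1,\dots,h_d)$ with $h_1\le\dots\le h_d$. Write $L_i=L_i(H)$ and $\Psi=\Psi_k(H)$, and define the weights
$$
v_i=\max\{\sqrt{L_i},\ \Psi/k\}.
$$

#### 4.1.2 Parameter Estimation

Let $n_\ell=4^\ell$ and $m_0=8d^2M^2/\kappa^4$. Set
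$$
r_\ell=\begin{cases}\lfloor bn_\ell/(4d)\rfloor&\text{if }bn_\ell\ge m_0,\\0&\text{otherwise,}\end{cases}\qquad\rho_\ell=(\kappa\sigma)^2r_\ell .
$$
The conversations in rounds $(n_\ell/4,n_\ell]$ query each entry $q_j$ at least $r_\ell$ times. Let $\bar o_{\ell j}$ be the mean of the first $r_\ell$ of these outcomes.

Let $\phi$ be the inverse of $\mu|_{[-2,2]}$, extended affinely to a $C^1$ function on $\mathbb R$. Then $\phi$ is $1/\kappa$-Lipschitz and $\phi'$ is $M/\kappa^3$-Lipschitz.

Level $\ell$ is used from round $n_\ell$ on. It keeps an initially empty set $\mathcal S_\ell$ of rounds, and computes
$$
V_\ell=I+\rho_\ell Q+\sum_{s\in\mathcal S_\ell}z_sz_s^\top,\qquad
\hat\theta_\ell=V_\ell^{-1}\Big(\rho_\ell\sum_j\phi(\bar o_{\ell j})\,q_j+\sum_{s\in\mathcal S_\ell}\frac{o_s-1/2}{\nu}\,z_s\Big).
$$
The conversation terms are absent when $r_\ell=0$.

#### 4.1.3 Arm Selection Module

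**Screening.** This step runs the rule of [18] on a separate data set, and only when uncertainty is large, in the spirit of the warm-up criterion of [19]. Fix $\delta\in(0,1/2]$ and a precision $g>0$. Let $\iota=\log(5T/\delta)$ and $\beta=2\sqrt{d\iota}/\kappa$. Let $\mathcal S$ be the set of earlier rounds in which the step fired, and let $F$ be an antiderivative of $\mu$. Compute
$$
W=I+\sum_{s\in\mathcal S}z_sz_s^\top,\qquad
\bar\theta\in\arg\min_{\|\theta\|\le1}\sum_{s\in\mathcal S}\big(F(z_s^\top\theta)-o_sz_s^\top\theta\big),
$$
$$
\mathcal C_t=\{x\in\mathcal A_t:(x'-x)^\top\bar\theta\le\beta\|x'-x\|_{W^{-1}}\text{ for all }x'\in\mathcal A_t\}.
$$
Let $w_t=\max_{x,x'\in\mathcal C_t}\|x-x'\|_{W^{-1}}$. If $2\beta w_t>g$, the step *fires* and plays a maximizing pair.

The *spread* of a set of arms is the largest difference between the utilities $x^\top\theta_*$ of two of its members.

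**Lemma 2.** *With probability at least $1-\delta/(4T)$, even for adaptive arm sets, all of the following hold:*

1. *Every $\mathcal C_t$ contains an optimal arm.*
2. *If the step does not fire in round $t$, then $\mathcal C_t$ has spread at most $g$.*
3. *The rounds in which it fires have total regret at most $80d^2\iota^2/(\kappa^2g)$.*

**Weighted width.** For $V\succeq I$, let $V=\Gamma\Gamma^\top$ be the Cholesky factorization, with $\Gamma$ lower triangular. Define
$$
\omega_V(z)^2=\sum_{i=1}^d\frac{(\Gamma^{-1}z)_i^2}{v_i}.
$$
With equal weights, this would be a multiple of the usual $\|z\|_{V^{-1}}^2$. Our weights tolerate more uncertainty in a few poorly covered directions, because a maximum over many arms can exploit only a limited amount of low-dimensional noise.

**Levels.** Let $\ell_t=\lfloor\log_4t\rfloor$ and $a=\sqrt{\log(2/\delta)}$. Define
$$
\tau_\ell=10\sqrt{\Lambda\Psi}\,2^{-\ell},\qquad
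\epsilon_\ell=4\sigma\tau_\ell\sqrt\Psi=40\chi\Psi2^{-\ell},\qquad
\gamma_{t,\ell}=\epsilon_\ell(1+a+\ell_t-\ell).
$$
The first level $\ell_0$ is the least integer with
$$
2^{\ell_0}\ge\max\{(10m_0)^{3/4},\ M(480\,\iota\chi\Psi)^2\}.\tag{5}
$$

> **Algorithm 1: SupConDuel.** In each round $t=1,\dots,T$:
>
> 1. Spend the available conversations on $q_1,\dots,q_{2d}$, continuing in cyclic order.
> 2. Run the screening step with $g=\epsilon_{\ell_0}$. If it fires, end the round. Otherwise set $\mathcal A_t^{\ell_0}=\mathcal C_t$.
> 3. For $\ell=\ell_0,\dots,\ell_t$:
>    - If some $x,x'\in\mathcal A_t^\ell$ have $\omega_{V_\ell}(x-x')>\tau_\ell$, play them, add $t$ to $\mathcal S_\ell$, and end the round.
>    - Otherwise the round *passes* level $\ell$. Set
>    $$\mathcal A_t^{\ell+1}=\{x\in\mathcal A_t^\ell:(x'-x)^\top\hat\theta_\ell\le\gamma_{t,\ell}\text{ for all }x'\in\mathcal A_t^\ell\}.$$
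> 4. Play a pair from the last set constructed.
>
> When several pairs qualify, take the first in a fixed order.

The next two lemmas bound the number of duels at each level and the accuracy they provide.

**Lemma 3.** *For $\ell_0\le\ell\le\ell_T$, we always have $|\mathcal S_\ell|\le n_\ell$.*

**Lemma 4.** *There are random variables $Y_{t,\ell}\ge0$ with $\mathbb E\exp(Y_{t,\ell}^2)\le2$ and the following property. Suppose that round $t$ passes level $\ell$, and that $|z_s^\top\theta_*|\le(M^2n_\ell)^{-1/4}$ for all $s$ currently in $\mathcal S_\ell$. Then*
$$
|(x-x')^\top(\hat\theta_\ell-\theta_*)|\le\epsilon_\ell(1+Y_{t,\ell})\quad\text{for all }x,x'\in\mathcal A_t^\ell .
$$

### 4.2 Regret Upper Bound

**Theorem 1.** *Let $\delta\in(0,1/2]$. For every $\mathcal K$, $b$, $\theta_*$ and oblivious sequence of arm sets, SupConDuel satisfies, with probability at least $1-\delta$,*
$$
R(T)\le C\chi\,\Psi_k^*\sqrt{T\log(2/\delta)}+C\,\frac{M^{3/2}d^3}{\kappa^5}\log^5\frac T\delta .
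$$
*The same bound holds for $\mathbb ER(T)$. In particular, $\delta=1/2$ gives expected regret $O(\chi\Psi_k^*\sqrt T)$ plus a term polylogarithmic in $T$.*

Suppose some distribution on $\mathcal Z$ has second-moment matrix at least $\lambda I$. Then (3) gives
$$
(\Psi_k^*)^2\le2dk\Big(1+\log\Big(1+\frac1{bd\lambda}\Big)\Big),
$$
which proves (2). Unlike the burn-in term of [21], our additive term does not depend on $b$ or $\lambda$, although it does depend on $\kappa$.

### 4.3 Regret Lower Bound

Let $r_\mu=\min\{1,\ \nu/(2M),\ 1/(16\nu)\}$.

**Theorem 2.** *Fix any $\mathcal K$, $b$ and $N$, and let $T\ge(d/(\nu r_\mu))^3$. For every learner there are a parameter $\theta_*$ and an oblivious sequence of sets of at most $N$ unit vectors such that*
$$
\mathbb ER(T)\ge\frac c\nu\,\Psi_k^*\sqrt T .
$$
*This holds even if the learner may use its $\lfloor bT\rfloor$ conversations at any time.*

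Hence, for a fixed link and $T\ge d^5\log^{10}T$ large enough for Theorem 2, the minimax expected regret is $\Theta(\Psi_k^*\sqrt T)$. When $\nu\le1$, the leading terms of the two bounds differ by a factor $O(\sqrt{1+\log(\nu/\kappa)})$.

The table evaluates the rate in three cases, where $\mathbf e_i$ denotes a coordinate vector.

| Setting | Minimax regret |
|---|---|
| No conversations | $\sqrt{dkT\log T}$ |
| $\mathcal K=\{\pm\mathbf e_i:i\le d\}$ and $b\ge d/T$ | $\sqrt{dkT\log(2/b)}$ |
| $\mathcal K=\{\pm\mathbf e_i:i>u\}$ with $u<d$, and $b=1$ | $\sqrt{dkT}+\sqrt{u\min\{u,k\}\,T\log T}$ |

Conversations can therefore save a factor of order $\sqrt{\log T}$, and by (3) they cannot save more. Also, $\Psi_d^*\ge d$. So the shorthand $O(\sqrt{dT\log T})$ used for (1) in [21] cannot hold for large arm sets with a constant independent of $d$.

## 5 Extension to Adaptive Arm Sets

Now let each $\mathcal A_t$ be a finite set of any size, chosen as a function of $\theta_*$ and the past. The confidence-set argument behind (1) allows this, whereas Lemma 4 does not.

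We use the information ratio instead [17], in its lifted form [16] and with a coarsened learning target [10]. Minimax duality then gives a worst-case bound, as in [6]. The additional step is to reveal the parameter in dyadic blocks, from the best covered directions to the worst.

**Theorem 3.** *For every $\mathcal K$ and $b$ there is a randomized learner such that, for every $\theta_*$ and all adaptively chosen finite arm sets,*
$$
\mathbb ER(T)\le C\chi\,\Psi_d^*\sqrt T+C\,\frac{\sqrt M\,d^2}{\kappa^2}\,T^{1/4}\log^2(MT).
$$

Theorem 2 with $N=2^d$ shows that the leading term is optimal for each fixed link. In the situation of (1), this term is $O\big(\chi d\sqrt{T\log(2+1/(bd\lambda))}\big)$. The proof, in Appendix C, establishes existence of the learner and does not give an efficient one.

## 6 Conclusion

We determined the minimax regret of conversational dueling bandits as a function of the key-term set, the conversation rate and the number of arms. The answer is exact up to link-dependent constants once the horizon exceeds a polynomial in the dimension. Three questions remain: (1) the rate at shorter horizons; (2) an efficient learner for Theorem 3; and (3) the rate for small arm sets chosen adaptively.

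## A Proofs for the SupConDuel Algorithm

We begin with three elementary facts.

First, the weights satisfy
$$
\frac d\Psi\le\frac\Psi k\le v_i\le\Psi,\qquad v_i=\frac\Psi k\ \ (i>k),\qquad\sum_{i\le k}v_i\le2\Psi,\qquad\frac\Psi4\le\sum_{i=1}^d\frac{L_i}{v_i}\le\Psi.\tag{6}
$$
The first three statements follow from the definitions, (3), and the fact that $L_i$ is nonincreasing. For the last, write $\Psi=\Psi'+\Psi''$ with $\Psi'=\sum_{i\le k}\sqrt{L_i}$. The terms with $i>k$ sum to $\Psi''^2/\Psi$. The terms with $i\le k$ sum to at most $\Psi'$, and to at least $\Psi'^2/(2\Psi)$ by Cauchy–Schwarz. Now use $\Psi'^2+\Psi''^2\ge\Psi^2/2$.

Second, $\operatorname{tr}Q\le8d$ gives $\operatorname{tr}H\le d+4bT$. Hence
$$
dh_i\le2d+8bT\quad\text{for }i\le\lceil d/2\rceil.\tag{7}
$$

Third, if $V=I+\sum_jy_jy_j^\top$, then for any scalars $c_j$,
$$
\Big\|\sum_jc_jy_j-\theta\Big\|_{V^{-1}}^2\le\|\theta\|^2+\sum_jc_j^2.\tag{8}
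$$
Indeed, $V=AA^\top$ for $A=[I,y_1,y_2,\dots]$, and $A^\top V^{-1}A$ is an orthogonal projection.

**Proof of Lemma 1.** Since $1\le\det H\le(1+4T)^d$, the number of replacements is as claimed.

Let $s=bT/(2d)$. We have $\sum_js\|q_j\|_{H^{-1}}^2\le d$, so some $j$ has $s\|q_j\|_{H^{-1}}^2\le1/2$. Removing this entry multiplies the determinant by at least $1/2$. Inserting $z$ then multiplies it by at least $1+s\|z\|_{H^{-1}}^2$. At termination the product is at most $2$. So $s\|z\|_{H^{-1}}^2\le3$, which is (4).

The uniform distribution on the list shows that $\Psi_k^*\le\Psi_k(H)$. Conversely, let $G=I+bT\,\mathbb E_\pi[zz^\top]$ have eigenvalues $g_1\le\dots\le g_d$. By (4), $\operatorname{tr}(H^{-1}G)\le7d$. The AM–GM inequality then gives $\det(H+G)\le8^d\det H$.

Write the $i$-th smallest eigenvalue of $H+G$ as $h_i\exp(\zeta_i)$. Then $\zeta_i\ge0$, $\sum_i\zeta_i\le d\log8$ and $g_i\le h_i\exp(\zeta_i)$. Hence $L_i(H)\le L_i(G)+\zeta_i$. By (3),
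$$
\Psi_k(H)\le\Psi_k(G)+\sqrt{2kd\log8}\le4\Psi_k(G).\qquad\square
$$

**Proof of Lemma 2.** Let $S=\sum_{s\in\mathcal S}(o_s-\mu(z_s^\top\theta_*))z_s$. For predictable vectors and conditionally $\frac12$-sub-Gaussian noise, [1, Theorem 1] states that, with probability at least $1-\delta'$ and at all times,
$$
\|S\|_{W^{-1}}^2\le\tfrac14\big(\log\det W+2\log(1/\delta')\big).
$$
Take $\delta'=\delta/(4T)$. As $\log\det W\le d\iota$, the right side is at most $d\iota$. We work on this event.

Let $\Delta=\bar\theta-\theta_*$. First-order optimality gives $\sum_{s\in\mathcal S}(\mu(z_s^\top\bar\theta)-o_s)z_s^\top\Delta\le0$. Hence $\kappa\sum_{s\in\mathcal S}(z_s^\top\Delta)^2\le S^\top\Delta$, and
$$
\|\Delta\|_W^2\le4+\sqrt{d\iota}\,\|\Delta\|_W/\kappa .
$$
So $\|\Delta\|_W\le2+\sqrt{d\iota}/\kappa\le\beta$. It follows that $\mathcal C_t$ contains every optimal arm and has spread at most $2\beta w_t$. This proves the first two claims.

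A firing round has regret at most $2\beta w_t\le4\beta^2w_t^2/g$. It multiplies $\det W$ by $1+w_t^2$. Since $w_t^2\le4$, we have $w_t^2\le5\log(1+w_t^2)$. So the sum of $w_t^2$ over firing rounds is at most $5d\iota$, which gives the third claim. $\square$

**Proof of Lemma 3.** We use the weighted potential
$$
\Phi(V)=\sum_i\frac{\log\Gamma_{ii}^2}{v_i},\qquad V=\Gamma\Gamma^\top .
$$

*Increments.* Let $V\succeq I$ and $\|z\|\le2$. Put $u=\Gamma^{-1}z$ and $s_i=\sum_{j\le i}u_j^2$, so that $s_i\le4$. We have $V+zz^\top=\Gamma(I+uu^\top)\Gamma^\top$ with $\Gamma$ lower triangular. So the update multiplies the $i$-th leading principal minor by $1+s_i$. Since $\Gamma_{ii}^2$ is the ratio of two consecutive leading minors,
$$
\Phi(V+zz^\top)-\Phi(V)=\sum_i\frac1{v_i}\log\frac{1+s_i}{1+s_{i-1}}\ge\sum_i\frac{u_i^2}{v_i(1+s_i)}\ge\frac{\omega_V(z)^2}5 .
$$

*Total growth.* Write $n=n_\ell\le T$ and $m=|\mathcal S_\ell|$. Let $D_i=1+\rho_\ell Q_{ii}$ and $A_i=\sum_{s\in\mathcal S_\ell}z_{s,i}^2$, so that $\sum_iA_i\le4m$. The initial matrix is $\operatorname{diag}(D_i)$. The final one satisfies $\Gamma_{ii}^2\le(V_\ell)_{ii}=D_i+A_i$. Use $1+A_i/D_i\le(1+\frac n{dD_i})(1+\frac{dA_i}n)$ and $d/v_i\le\Psi$ to get
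$$
\frac{m\tau_\ell^2}5\le\Xi+\frac{4\Psi m}n,\qquad\text{where }\ \Xi=\sum_i\frac1{v_i}\log\Big(1+\frac n{dD_i}\Big).
$$
The left side equals $20\Lambda\Psi m/n$. So it suffices to show that $\Xi\le12\Lambda\Psi$.

*The case $bn\ge m_0$.* Here $r_\ell\ge bn/(8d)$, so $D_i\ge(\kappa\sigma)^2nh_i/(4T)$. Therefore
$$
\log\Big(1+\frac n{dD_i}\Big)\le L_i-1+\log4+2(\Lambda-1)\le2\Lambda L_i .
$$
By (6), $\Xi\le2\Lambda\Psi$.

*The case $bn<m_0$.* For $i\le\lceil d/2\rceil$, (7) and (5) give $dh_i/T\le10m_0/n\le n^{-1/3}$. So these indices have $L_i\ge\frac13\log(1+n)$. Keeping only these indices in the definition of $\Psi$ gives $\Psi^2\ge\frac{dk}{12}\log(1+n)$. Hence $\Xi\le\frac{dk}\Psi\log(1+n)\le12\Psi$. $\square$

**Proof of Lemma 4.** Set $Y_{t,\ell}=0$ if round $t$ does not pass level $\ell$.

*Independence.* Generate outcomes by thresholding independent uniform variables. Use one array of such variables for the screening step. Use a separate array for each level, covering its duels and its conversations. Condition on the whole arrays of the screening step and of the levels below $\ell$.

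The arm sets are oblivious, and no level uses data from a higher one. So the conditioning determines which rounds reach level $\ell$, and their sets $\mathcal A_s^\ell$. The width test does not use outcomes. So the conditioning also determines $\mathcal S_\ell$, its vectors $z_s$, and the rounds that pass level $\ell$. The outcomes used by level $\ell$ remain independent, with their original means.

*Decomposition.* Suppose round $t$ passes level $\ell$, and drop the subscript $\ell$. Write
$$
\frac{o_s-1/2}\nu=z_s^\top\theta_*+e_s+\eta_s,\qquad\phi(\bar o_j)=q_j^\top\theta_*+\tilde e_j+\tilde\eta_j .
$$
Here $e_s,\tilde e_j$ are deterministic under the conditioning, and $\eta_s,\tilde\eta_j$ are independent and centered. Then $\hat\theta-\theta_*=V^{-1}(S+B)$, where
$$
S=\sum_s\eta_sz_s+\rho\sum_j\tilde\eta_jq_j,\qquad B=\sum_se_sz_s+\rho\sum_j\tilde e_jq_j-\theta_* .
$$
Let $z$ be a difference of two arms in $\mathcal A_t^\ell$, and put $u=\Gamma^{-1}z$. Passing the level means that $\sum_iu_i^2/v_i\le\tau^2$. By (6),
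$$
\|u\|^2\le\tau^2\Psi,\qquad\sum_{i>k}u_i^2\le\tau^2\Psi/k .
$$

*Bias.* Taylor's theorem gives $|e_s|\le\frac{\sigma M}2(z_s^\top\theta_*)^2$. Under the hypothesis of the lemma, Lemma 3 yields $\sum_se_s^2\le\sigma^2/4$.

If $r>0$, then $r\ge dM^2/\kappa^4$ and
$$
|\tilde e_j|\le\frac M{2\kappa^3}\operatorname{Var}(\bar o_j)\le\frac M{8\kappa^3r}.
$$
So $\rho\sum_j\tilde e_j^2\le\sigma^2/32$. By (8), $\|B\|_{V^{-1}}^2\le2\sigma^2$. Hence $|z^\top V^{-1}B|\le\sqrt2\,\sigma\tau\sqrt\Psi\le\epsilon$.

*Noise.* This part does not use the hypothesis on $z_s^\top\theta_*$. For real $y$, Hoeffding's lemma gives $\mathbb E\exp(y\eta_s)\le\exp(y^2\sigma^2/8)$. The bounded-differences bound gives $\mathbb E\exp(y\tilde\eta_j)\le\exp(y^2/(8\kappa^2r))$. By the choice of $\rho$, the vector $\xi=\Gamma^{-1}S$ satisfies
$$
\mathbb E\exp(w^\top\xi)\le\exp(\sigma^2\|w\|^2/8)\quad\text{for all }w .
$$
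Thus $\|w^\top\xi\|_{\psi_2}\le\sigma\|w\|$ in the norm $\|X\|_{\psi_2}=\inf\{s>0:\mathbb E\exp(X^2/s^2)\le2\}$. We split $z^\top V^{-1}S=u^\top\xi$ at coordinate $k$.

For all $z$ at once, the first part is at most $\tau(\sum_{i\le k}v_i\xi_i^2)^{1/2}$ in absolute value. By convexity of the exponential and (6), this variable has $\psi_2$-norm at most $\sigma\tau\sqrt{2\Psi}$.

The second part is present only if $k<d$. In that case $N<2^{k+1}$, so there are at most $2^{2k+1}$ differences up to sign. For each of them, the second part has norm at most $s_0=\sigma\tau\sqrt{\Psi/k}$. The maximum $X$ of their absolute values satisfies $\mathbb E\exp(X^2/s_0^2)\le2^{2k+2}\le2^{4k}$. By Jensen's inequality, $\|X\|_{\psi_2}\le2\sqrt k\,s_0=2\sigma\tau\sqrt\Psi$.

Together, $\max_z|z^\top V^{-1}S|$ has norm at most $4\sigma\tau\sqrt\Psi=\epsilon$. Define $Y_{t,\ell}$ as this maximum divided by $\epsilon$, and average over the conditioning. $\square$

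**Proof of Theorem 1.** Let $\mathcal E$ be the event that the conclusions of Lemma 2 hold and that all $Y_{t,\ell}\le2\iota$. Then
$$
\mathbb P(\mathcal E^c)\le\frac\delta{4T}+2T^2\exp(-4\iota^2)\le\frac\delta{2T}.
$$

*Step 1: Lemma 4 applies throughout.* We show by induction on $\ell$ that, on $\mathcal E$, every constructed set $\mathcal A_t^\ell$ has spread at most $12\iota\epsilon_\ell$. Lemma 2 gives the case $\ell=\ell_0$.

Assume the claim for $\ell$. By (5), $12\iota\epsilon_\ell\le(M^2n_\ell)^{-1/4}$, so the hypothesis of Lemma 4 holds at this level. Estimated utilities within $\mathcal A_t^{\ell+1}$ differ by at most $\gamma_{t,\ell}\le3\iota\epsilon_\ell$. The spread of this set is therefore at most
$$
\gamma_{t,\ell}+\epsilon_\ell(1+2\iota)\le6\iota\epsilon_\ell=12\iota\epsilon_{\ell+1}.
$$

*Step 2: the regret of one round.* For $\ell_0\le\ell\le\ell_t$, let
$$
E_{t,\ell}=\epsilon_\ell\big(Y_{t,\ell}-a-(\ell_t-\ell)\big)_+,\qquad E_t=\sum_\ell E_{t,\ell}.
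$$
On $\mathcal E$, the error in Lemma 4 is at most $\gamma_{t,\ell}+E_{t,\ell}$. So $\mathcal A_t^{\ell+1}$ has spread at most $2\gamma_{t,\ell}+E_{t,\ell}$.

Suppose the best arm of $\mathcal A_t^\ell$ is eliminated. Then the empirically best arm, which survives, beats it by more than $\gamma_{t,\ell}$ in estimated utility. So the best true utility drops by at most $E_{t,\ell}$ at this level.

A round that plays from $\mathcal A_t^\ell$ therefore has regret at most $\epsilon_{\ell_0}$ if $\ell=\ell_0$. It has regret at most $2\gamma_{t,\ell-1}+2E_t$ if $\ell>\ell_0$.

*Step 3: summation.* Apart from the terms $2E_t$, there are four contributions on $\mathcal E$.

- By Lemma 3, at most $\min\{T,2n_{\ell_0}\}$ rounds play from $\mathcal A_t^{\ell_0}$. They cost at most $C\chi\Psi\sqrt T$.
- By Lemma 3 again, the rounds stored at higher levels cost at most
$$\sum_{\ell_0<\ell\le\ell_T}4^\ell\cdot2\epsilon_{\ell-1}(2+a+\ell_T-\ell)\le Ca\chi\Psi\sqrt T.$$
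- A round that passes level $\ell_t$ costs at most $2\gamma_{t,\ell_t}\le160(1+a)\chi\Psi/\sqrt t$. These costs sum to at most $Ca\chi\Psi\sqrt T$.
- By Lemma 2, the firing rounds cost at most $2d^2\iota^22^{\ell_0}/(\kappa^2\chi\Psi)$. Using (5), $\sqrt d\le\Psi\le2d\sqrt\iota$ and $1\le\chi\le1/\kappa$, this is at most $CM^{3/2}d^3\iota^5/\kappa^5$.

It remains to bound $\sum_tE_t$. Since $\mathbb P(Y_{t,\ell}>y)\le2\exp(-y^2)$, for $j=\ell_t-\ell$ we have
$$
\mathbb EE_{t,\ell}\le2\epsilon_\ell\exp(-a^2-j^2)\le80\,\delta\,2^j\exp(-j^2)\,\frac{\chi\Psi}{\sqrt t}.
$$
Hence $\mathbb E\sum_tE_t\le C\delta\chi\Psi\sqrt T$. By Markov's inequality, $\sum_tE_t\le2C\chi\Psi\sqrt T$ with probability at least $1-\delta/2$. With $\Psi\le4\Psi_k^*$, this proves the high-probability bound. The bound in expectation follows because $R(T)\le2T$ on $\mathcal E^c$. $\square$

## B Proof of the Lower Bound

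As in [14], the arm sets reveal each coordinate of $\theta_*$ one digit at a time, and the learner must guess each digit before it is revealed. We tune the number of digits and the frequency of each coordinate to $H$. Inequality (4) limits what adaptive conversations can learn in advance.

**Proof of Theorem 2.** Use the coordinates and weights of Section 4.1.1. Let
$$
m=\lfloor d/2\rfloor,\qquad\eta=\frac1{2000},\qquad\alpha=\frac{r_\mu}{\sqrt d},\qquad h_0=\frac d{(\nu r_\mu)^2}.
$$
The assumption on $T$ says that $dh_0\le T^{2/3}$. It also implies $T\ge(16d)^3$.

*Step 1: the schedule.* For $i\le m$, define
$$
\bar h_i=\max\{h_i,h_0\},\qquad J_i=1+\Big\lfloor\log_{32}\Big(1+\frac T{d\bar h_i}\Big)\Big\rfloor,
$$
$$
p_i=\frac13\Big(\frac{L_i}{v_i^2}+\frac kd\Big),\qquad T_i=\Big\lfloor\frac{p_iT}{J_i}\Big\rfloor .
$$
These quantities have the following properties.

- By (7), $\bar h_i\le10T/d$.
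- We have $J_i\ge L_i/12$. When $\bar h_i=h_0$, this uses $T/(dh_0)\ge T^{1/3}$.
- We have $k/(3d)\le p_i\le1$ and $\sum_ip_i\le k$. This uses $L_i\le v_i^2$ and $\sum_{i>k}L_i/v_i^2\le k$.
- Since $p_iT\ge T/(3d)\ge J_i$, we have $T_i\ge p_iT/(2J_i)$.

Form a list in which each index $i$ appears $J_iT_i$ times consecutively. Deal its entries to the rounds $1,\dots,T$ cyclically, and call $i$ *active* in the rounds that receive it. As $J_iT_i\le p_iT$, no round receives an index twice, and each round has at most $k$ active indices. Divide the active rounds of $i$, in time order, into stages $(i,1),\dots,(i,J_i)$ of $T_i$ rounds each.

*Step 2: the instances.* Let
$$
\Delta_{ij}=\frac{\eta\,4^{-j}}{\nu\sqrt{\bar h_i}},\qquad a_{ij}=\eta\,4^j\sqrt{\frac{\bar h_i}{T_i}},\qquad\text{so that}\quad a_{ij}\Delta_{ij}=\frac{\eta^2}{\nu\sqrt{T_i}} .
$$
For signs $s=(s_{ij})$, define $\theta^s_i=\sum_{j\le J_i}s_{ij}\Delta_{ij}$ and $\theta^s_{m+i}=\alpha$ for $i\le m$. Any remaining coordinate is zero. Since $\sum_j\Delta_{ij}\le\alpha$, we have $\|\theta^s\|\le r_\mu$.

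Let $c_{ij}=\sum_{j'<j}s_{ij'}\Delta_{ij'}$, and define
$$
f_{ij}=a_{ij}\Big(\mathbf e_i-\frac{c_{ij}}\alpha\mathbf e_{m+i}\Big).
$$
Using $J_i16^{J_i}\le32^{J_i}\le32(1+T/(d\bar h_i))$, we get
$$
\|f_{ij}\|^2\le2a_{ij}^2\le\frac{128\eta^2}{p_i}\Big(\frac{\bar h_i}T+\frac1d\Big)\le\frac{4224\,\eta^2}k\le\frac1k .
$$

In round $t$, offer all vectors $w+\sum\pm f_{ij}$, where the sum is over the stages containing $t$. These $f_{ij}$ are mutually orthogonal, and there are at most $\min\{k,m\}<d$ of them. Choose $w$ orthogonal to them, as a fixed function of them, so that every arm has norm one. There are at most $2^k\le N$ arms. For each $s$, the sequence of arm sets is oblivious.

The number $f_{ij}^\top\theta^s=a_{ij}\sum_{j'\ge j}s_{ij'}\Delta_{ij'}$ has sign $s_{ij}$ and magnitude at least $\frac23a_{ij}\Delta_{ij}$. The gap of an arm is thus a sum over the active stages. Each stage in which the arm's sign differs from $s_{ij}$ contributes at least $4\eta^2/(3\nu\sqrt{T_i})$.

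*Step 3: information.* Draw $s$ uniformly. Let $B_i$ be the expectation of $\sum z_i^2/h_i$, where the sum is over the differences $z$ queried in all conversations. By (4), $\sum_iB_i\le6d$.

Fix $(i,j)$, and let $s'$ be $s$ with $s_{ij}$ flipped. Let $P_s$ and $P_{s'}$ be the laws of the transcript up to the end of stage $(i,j)$. The two instances offer the same arm sets up to that time.

On $[-2r_\mu,2r_\mu]$ we have $\mu'\le2\nu$ and $\mu\in[1/4,3/4]$. Bernoulli laws with means $p,q\in[1/4,3/4]$ have divergence at most $\frac{16}3(p-q)^2$. So a comparison with difference $z$ contributes at most $86\nu^2\Delta_{ij}^2z_i^2$ to $\mathrm{KL}(P_s\|P_{s'})$.

A duel has $|z_i|\le2a_{ij'}$ during stage $(i,j')$, and $z_i=0$ when $i$ is inactive. So the duels up to the end of stage $(i,j)$ satisfy $\nu^2\Delta_{ij}^2\sum z_i^2\le5\eta^4$. The chain rule gives
$$
\operatorname{avg}_s\mathrm{KL}(P_s\|P_{s'})\le430\eta^4+86\eta^216^{-j}B_i .
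$$
By the inequalities of Pinsker and Jensen,
$$
\operatorname{avg}_s\mathrm{TV}(P_s,P_{s'})\le\tfrac12+7\eta4^{-j}\sqrt{B_i}.
$$

*Step 4: regret.* Consider the fraction of the $2T_i$ arms played in stage $(i,j)$ that have the wrong sign on $f_{ij}$. Its expectations under $s$ and $s'$ sum to at least $1-\mathrm{TV}(P_s,P_{s'})$. Summing over stages gives
$$
\operatorname{avg}_s\mathbb ER(T)\ge\frac{2\eta^2}{3\nu}\sum_{i\le m}\sqrt{T_i}\Big(\frac{J_i}2-\frac{7\eta}3\sqrt{B_i}\Big).
$$
The sequence $L_i/v_i=\min\{\sqrt{L_i},kL_i/\Psi\}$ is nonincreasing, and $m\ge d/3$. So (6) gives $\sum_{i\le m}L_i/v_i\ge\Psi/12$. Since $p_iJ_i\ge L_i^2/(36v_i^2)$,
$$
\sum_{i\le m}J_i\sqrt{T_i}\ge\sqrt{T/2}\sum_{i\le m}\sqrt{p_iJ_i}\ge\frac{\Psi\sqrt T}{102}.
$$
By Cauchy–Schwarz and (3), $\sum_i\sqrt{T_iB_i}\le\sqrt{kT\cdot6d}\le\Psi\sqrt{6T}$. The average regret is therefore at least
$$
\frac{2\eta^2}{3\nu}\Big(\frac1{204}-6\eta\Big)\Psi\sqrt T\ge\frac c\nu\,\Psi_k^*\sqrt T .
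$$
Some $s$ attains at least the average. $\square$

## C Proof for Adaptive Arm Sets

**Proof of Theorem 3.** Take $k=d$, so that $\Psi=\sum_i\sqrt{L_i}\ge d$. The conversations cycle through $q_1,\dots,q_{2d}$.

*Step 1: reduction to a prior.* First restrict the parameter and the arms to a finite $\varepsilon$-net of the unit ball. An environment consists of a parameter $\theta$ and a deterministic rule mapping histories to arm sets. There are finitely many environments and finitely many deterministic learners. By von Neumann's minimax theorem, it suffices to prove the bound on average under each prior on environments, for a learner that knows the prior. The bound below does not depend on $\varepsilon$.

For general instances, round the arms to the net, run the resulting learner, and play preimages of its choices. The rounded adversary is a mixture of the rules above. Rounding $\theta_*$ changes each of at most $2T$ outcome probabilities by at most $2(\nu+2M)\varepsilon$. Rounding also changes each utility by at most $2\varepsilon$. For small enough $\varepsilon$, the expected regret changes by at most $1$.

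*Step 2: the Bayesian learner.* Fix a prior. Let $\mathcal H_t$ be everything observed before the duel of round $t$, including $\mathcal A_t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_t]$.

Run the screening step with $g=(M^2T)^{-1/4}$ and $\delta=1/(2M^2)$. Let $G_t$ be the indicator that it does not fire, which is $\mathcal H_t$-measurable. Let $x_t^\circ$ maximize $x^\top\theta$ over $\mathcal C_t$, with ties broken by a fixed rule. When $G_t=1$, draw $x_t$ and $x_t'$ independently from the posterior law of $x_t^\circ$.

The event of Lemma 2 fails with probability at most $1/(8M^2T)$. With $X_t=x_t^\circ-\mathbb E_tx_t^\circ$, we obtain
$$
\mathbb ER(T)\le1+\frac{80d^2\iota^2}{\kappa^2g}+\sum_t\mathbb E[G_tX_t^\top\theta].\tag{9}
$$
The first two terms are within the second term of the theorem.

Write $\mu(z_t^\top\theta)=\frac12+\nu z_t^\top\theta+e_t$. We always have $|e_t|\le2M$. On the event of Lemma 2, $G_t|e_t|\le Mg^2/2$. Hence $\mathbb E[G_te_t^2]\le1/T$.

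*Step 3: a blockwise information ratio.* Fix a power of two $n\le T$, and consider the epoch of rounds $n\le t<2n$ with $t\le T$. Let $s^2=\sigma^2d/n$. Let $\vartheta=\theta+\xi$, where $\xi\sim\mathcal N(0,s^2I)$ is independent of everything else.

For $0\le p\le\log_2d$, let block $p$ be $\mathcal I_p=\{i\le d:2^p\le i<2^{p+1}\}$. Write $\vartheta^p$, $\vartheta^{\ge p}$ and $\vartheta^{>p}$ for the corresponding groups of coordinates. For a fixed $t$, define
$$
\Pi_pf=\mathbb E[f\mid\mathcal H_t,z_t,\vartheta^{\ge p}]-\mathbb E[f\mid\mathcal H_t,z_t,\vartheta^{>p}],\qquad U_p=\Pi_p\vartheta .
$$
The operator $\Pi_p$ is an orthogonal projection in $L^2$.

Given $\mathcal H_t$, the vector $z_t$ is independent of $(\theta,\xi)$. So $U_p$ is a function of $(\mathcal H_t,\vartheta)$, and $\sum_pU_p=\vartheta-\mathbb E_t\vartheta$. Also, $U_p$ vanishes on the blocks above $p$. So $\Sigma_p=\mathbb E_t[U_pU_p^\top]$ has rank less than $2^{p+1}$.

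Suppose $G_t=1$. Then $\mathbb E_t[z_tz_t^\top]=2\,\mathbb E_t[X_tX_t^\top]$. Moreover, $X_t$ is conditionally centered and independent of $\xi$. Cauchy–Schwarz with respect to $\Sigma_p$ and its pseudoinverse gives
$$
\mathbb E_t[X_t^\top\theta]=\sum_p\mathbb E_t[X_t^\top U_p]\le\sum_p\sqrt{\operatorname{rank}(\Sigma_p)\,\mathbb E_t[X_t^\top\Sigma_pX_t]}\le\sum_p2^{p/2}\sqrt{\mathbb E_t(z_t^\top U_p)^2}.
$$

Let $I_{t,p}=I(\vartheta^p;o_t\mid\mathcal H_t,z_t,\vartheta^{>p})$ be the conditional mutual information. Pinsker's inequality gives $\|\Pi_po_t\|_{L^2}^2\le I_{t,p}/2$. Since $\Pi_po_t=\Pi_p\mu(z_t^\top\theta)$,
$$
z_t^\top U_p=\nu^{-1}\Pi_po_t+\Pi_p(z_t^\top\xi)-\nu^{-1}\Pi_pe_t .
$$
We have $\|z_t^\top\xi\|_{L^2}\le2s$, and $\Pi_p$ commutes with multiplication by $G_t$. Therefore $\|G_tz_t^\top U_p\|_{L^2}\le\sigma\sqrt{I_{t,p}}+3s$. Summing over the epoch, and using $\sum_p2^{p/2}\le4\sqrt d$, gives
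$$
\sum_t\mathbb E[G_tX_t^\top\theta]\le\sigma\sqrt n\sum_p2^{p/2}\Big(\sum_tI_{t,p}\Big)^{1/2}+12\sigma d\sqrt n.\tag{10}
$$

*Step 4: the information left after the conversations.* Let $r=\lfloor bn/(2d)\rfloor$ and $D=I+rQ$. Let $\bar o_j$ be the mean of the first $r$ outcomes for $q_j$. Define the $\mathcal H_n$-measurable estimator
$$
\check\theta=D^{-1}r\sum_j\phi(\bar o_j)q_j,
$$
which is zero if $r=0$. Put $y_i=\mathbb E(\check\theta_i-\theta_i)^2$. By (8) and the Lipschitz property of $\phi$,
$$
\sum_iD_{ii}y_i\le1+\frac{2d}{4\kappa^2}\le\frac d{\kappa^2}.
$$

By the chain rule, $\sum_tI_{t,p}$ is at most the mutual information between $\vartheta^p$ and the full transcript, given $(\mathcal H_n,\vartheta^{>p})$. Let $\mathsf h$ denote differential entropy. Conditioning reduces entropy, and the Gaussian maximizes entropy for a given second moment. Hence
$$
\sum_tI_{t,p}\le\mathsf h(\vartheta^p\mid\mathcal H_n)-\mathsf h(\xi^p)\le\frac12\sum_{i\in\mathcal I_p}\log\Big(1+\frac{y_i}{s^2}\Big).
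$$
Now $nh_i/T\le1+(r+1)Q_{ii}\le D_{ii}(1+Q_{ii})$. So $\log(1+y_i/s^2)\le L_i+\zeta_i$, where
$$
\zeta_i=\log(1+Q_{ii})+\log(1+D_{ii}y_i/\sigma^2).
$$
By concavity, $\sum_i\zeta_i\le d\log9+d\log(1+(\kappa\sigma)^{-2})\le3d\Lambda$. Since $L_i$ is nonincreasing,
$$
\sum_p2^{p/2}\Big(\sum_{i\in\mathcal I_p}(L_i+\zeta_i)\Big)^{1/2}\le\sum_p2^p\sqrt{L_{2^p}}+4d\sqrt{3\Lambda}\le2\Psi+7d\sqrt\Lambda .
$$
Thus (10) is at most $C\chi\Psi\sqrt n$. Summing over the epochs, substituting in (9), and using $\Psi\le4\Psi_d^*$ completes the proof. $\square$
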